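# Computation, Communication and State Estimation over a Dirty Paper Gaussian MAC: A Sharp Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian multiple access channel (MAC) with $N\ge2$ equal-power senders and a message-free helper, all of which know an additive i.i.d. Gaussian state non-causally. The receiver decodes private messages and estimates the state. It also estimates the sum of independent Gaussian samples, one per sender and channel use. If a normalized squared error $\Delta$ for the sum is counted as a rate $\frac12\log(1/\Delta)$, the known trade-off between sum rate and state distortion gives an outer bound. For every $\Delta<1$, we show that this bound is attained if and only if the helper's power reaches an explicit threshold. The threshold is positive and, at a given total sender power, depends on neither $N$ nor $\Delta$. Thus known interference, which costs nothing for messages, has a price for computation. Below the threshold we determine the loss to first order in $1/N$, at fixed total power.

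## I. Introduction

Sensors that share a radio channel often hold three kinds of information: a phenomenon observed by all of them, private data, and private readings of which only the average is wanted. The first two were treated by Ramachandran, Pillai and Prabhakaran [1]. They found the optimal trade-off between message rates and state distortion for a Gaussian MAC whose senders know the state non-causally, extending the single user result of [2]. This paper asks whether the rate available for messages in that trade-off can be spent on computing a sum.

There are good reasons to expect so. Interference known to the encoders costs nothing for messages, with one sender [3] or several [4]. It costs nothing for the analog source of a single sender [5]. Without interference, uncoded transmission delivers the sum of Gaussian sources as accurately as if the whole sum capacity were used to describe it [6], [7]. We show that these facts cannot be combined.

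Simultaneous computation and communication over a MAC without state was studied in [8]. In [9], [10], each user applies dirty paper coding (DPC) against its own computing symbol. The closest converse results concern an encoder that modifies an interfering signal. The power needed to make the modified signal decodable was found in [11], [12], and quantization strategies for this purpose appear in [13]. In [14], a helper that knows the interference assists the estimation of a source sent uncoded. Our senders know the state and may use arbitrary block codes that mix messages, readings and state. The main task is to show that this freedom does not lower the threshold.

Our contributions are as follows.

- For $N\ge2$ equal-power senders, we determine exactly when the optimal sum rate of [1] can be shared between messages and computation without loss. If the common source does not enter the channel, it always can. If it does, a sharp condition on the helper's power is required.
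- When the condition fails, we find the first-order loss as $N\to\infty$.

*Notations:* Logarithms are natural, $C(x)=\frac12\log(1+x)$ and $x_+=\max(x,0)$. Signals are vectors in $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\operatorname{mmse}(U|\Theta)=\mathbb E\|U-\mathbb E[U|\Theta]\|^2$. Along a sequence of codes, $U\simeq U'$ means $\mathbb E\|U-U'\|^2=o(n)$.

Section II states the model and results. Sections III and IV give the coding scheme and the converse, and Section V compares them. Section VI treats many senders, and Section VII concludes.

## II. System Model and Results

The receiver observes
$$Y=X_0+\sum_{j=1}^N X_j+\alpha S+Z,$$
where $S\sim\mathcal N(0,QI)$ with $Q>0$, and $Z\sim\mathcal N(0,I)$. As in [1], $\alpha=1$ gives the dirty paper MAC, and $\alpha=0$ gives a common source that does not enter the channel.

Sender $j\ge1$ has a uniform message $W_j$ and readings $T_j\sim\mathcal N(0,I)$. The state, noise, messages and readings are mutually independent. The input $X_j$ is a function of $(W_j,T_j,S)$ with $\mathbb E\|X_j\|^2\le nP/N$. The helper's input $X_0$ is a function of $S$ with $\mathbb E\|X_0\|^2\le nP_0$, where $P_0=0$ is allowed. Put
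$$W=(W_1,\dots,W_N),\qquad T=\frac1{\sqrt N}\sum_{j=1}^NT_j .$$

**Definition 1.** A triple $(R,\Delta,D)$ with $R\ge0$, $0<\Delta\le1$ and $0<D\le Q$ is *achievable* if there is a sequence of codes, with $n\to\infty$, whose sum rate tends to $R$, whose probability of error for $W$ tends to zero, and whose estimates satisfy
$$\limsup\tfrac1n\mathbb E\|T-\hat T(Y)\|^2\le\Delta,\qquad \limsup\tfrac1n\mathbb E\|S-\hat S(Y)\|^2\le D .$$

If the senders spend a total power $p$ on private signals, the remaining power can be combined coherently into a common signal of power
$$B(p)=\Big(\sqrt{P_0}+\sqrt{N(P-p)}\Big)^2 .$$
Define
$$\Gamma_0(\nu,D)=\Big(\sqrt{\nu(Q-D)/D}-\alpha\sqrt Q\Big)_+^2,$$
$$\Gamma(\nu,D)=\min_{0<d\le D}\Big\{\alpha^2d+(Q-d)\big(\sqrt{\nu/d}-\alpha\big)^2\Big\}.\tag{1}$$
Let $p^*$ be the largest $p\in[0,P]$ with $B(p)\ge\Gamma_0(1+p,D)$. By [1], the largest sum rate at state distortion $D$ is $C(p^*)$. If no such $p$ exists, then $D$ is not achievable.

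**Theorem 2.** Let $N\ge2$, and let $D$ be such that $p^*$ exists. Every achievable triple satisfies
$$R+\frac12\log\frac1\Delta\le C(p^*).\tag{2}$$
Suppose that $\Delta<1$ and that equality holds in (2).

1. For $\alpha=0$, the triple is achievable.
2. For $\alpha=1$, the triple is achievable if and only if
$$P_0\ge\Gamma(1+P,D).\tag{3}$$

*Proof.* Section III gives the scheme and Section IV the converse. They are combined in Section V. ∎

**Remark 3.** For $\Delta=1$, equality in (2) is always achievable [1]. The same is true for $N=1$ and any $\Delta$, since a single sender can quantize $T$ and send the index as a message. In these cases the interference-free value $C(P)$ needs only $P_0\ge\Gamma_0(1+P,D)$. For $\alpha=1$ this requirement vanishes when $D\ge Q(1+P)/(Q+1+P)$, whereas $\Gamma$ is always positive. With two or more senders, an arbitrarily weak computation requirement therefore makes the required helper power jump from $\Gamma_0$ to $\Gamma$.

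### A. Networks with many sensors

Several message-free nodes act as one helper whose amplitude $\sqrt{P_0}$ is the sum of their amplitudes. If they are too weak, the senders can supply the missing coherent power. This is optimal to first order.

**Theorem 4.** Fix $\alpha$, $P$, $P_0$, $Q$, $D$ and $0\le R<C(P)$. Let $\Delta_N$ be the smallest $\Delta$ for which $(R,\Delta,D)$ is achievable with $N$ senders. As $N\to\infty$,
$$\frac{e^{2R}}{\Delta_N}=1+P-\frac1N\Big(\sqrt{\Gamma(1+P,D)}-\sqrt{P_0}\Big)_+^2+o\Big(\frac1N\Big).\tag{4}$$

*Proof.* See Section VI. ∎

## III. Achievability

The scheme reverses the roles in [1]: the state is quantized, and the private readings are sent uncoded. The quantized state serves directly as a channel codeword, as in [13], [15].

**Lemma 5.** Let $0<p\le P$ and $B(p)\ge\Gamma(1+p,D)$. Then every triple with $R+\frac12\log(1/\Delta)\le C(p)$ is achievable.

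*Proof.* The substitution $y=\nu(Q-d)/d$ turns (1) into
$$\Gamma(\nu,D)=\min_{y\ge\nu(Q-D)/D}\Big\{y+\alpha^2Q-2\alpha y\sqrt{\tfrac{Q}{y+\nu}}\Big\}.\tag{5}$$
Hence $\Gamma$ is non-decreasing in $\nu$. The achievable set is closed and $B$ is strictly decreasing. By lowering $p$ slightly, we may therefore assume that $B(p)>\Gamma(\nu,D)$, where $\nu=1+p$. Let $d$ and the corresponding $y$ attain the minimum.

*Common signal.* If $d=Q$, put $A=0$. Otherwise take $r$ slightly below $\frac12\log(Q/d)=C(y/\nu)$. Draw $e^{nr}$ independent uniform points on the sphere of radius $\sqrt{ny}$, and let $A$ be the point most correlated with $S$.

The normalized correlation of $A$ and $S$ tends to $\sqrt{1-e^{-2r}}$. As $r$ approaches $\frac12\log(Q/d)$, a multiple of $A$ thus estimates $S$ with distortion approaching $d$, and the power of $A-\alpha S$ approaches $\Gamma(\nu,D)$. The nodes send $A-\alpha S$ jointly, in shares proportional to $\sqrt{P_0}$ for the helper and $\sqrt{(P-p)/N}$ for each sender.

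*Private signals.* Put $p'=1/\Delta-1\le p$. Sender $j$ adds $\sqrt{p'/N}\,T_j$ and a codeword for $W_j$ from a random Gaussian codebook of power $(p-p')/N$.

*Decoding.* Averaged over the message codebooks, $Y-A$ is $\mathcal N(0,\nu I)$ and is independent of $S$ and the quantizer. The normalized correlation of $Y$ and $A$ thus tends to $\sqrt{1-d/Q}$.

Given $S$ and $A$, the other quantizer points are uniform on the part of the sphere less correlated with $S$. With high probability this part has measure at least $1/2$. For any $\epsilon>0$, the union bound for spherical caps then bounds the error probability of maximum correlation decoding by
$$2e^{nr}(d/Q+\epsilon)^{n/2}+o(1).$$
This vanishes for small $\epsilon$, so the receiver recovers and subtracts $A$.

It next decodes the messages, treating the readings as noise. This allows any sum rate below $C(p)-C(p')$. What remains is $\sqrt{p'}\,T+Z$, which gives distortion $\Delta$. Clipping the estimates to a ball of radius $O(\sqrt n)$ makes the effect of decoding errors negligible. The slack in the power constraints permits the usual selection of a deterministic code. ∎

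## IV. Outer Bound

For any code, write $Y=A+V+Z$ with
$$A=\alpha S+\sum_{j=0}^N\mathbb E[X_j|S],\qquad V=\sum_{j=1}^N\big(X_j-\mathbb E[X_j|S]\big).$$
Let
$$p_n=\tfrac1n\mathbb E\|V\|^2,\qquad y_n=\tfrac1n\mathbb E\|A\|^2,\qquad q_n=\tfrac1n\mathbb E\|A-\alpha S\|^2 .$$
The terms of $V$ are independent given $S$. The triangle and Cauchy–Schwarz inequalities therefore give
$$q_n\le B(p_n).\tag{6}$$

Consider codes achieving $(R,\Delta,D)$. Fano's inequality and the Gaussian rate-distortion bound give
$$\begin{aligned}nR+\frac n2\log\frac1\Delta-o(n)&\le I(W,T;Y)\le I(W,T;Y|S)\\&\le h(Y|S)-h(Z)\le nC(p_n),\end{aligned}\tag{7}$$
$$\frac n2\log\frac QD-o(n)\le I(S;Y)\le\frac n2\log\big(2\pi e(1+p_n+y_n)\big)-h(Y|S).\tag{8}$$
These are the bounds of [1], [2], with $T$ added. The new part of the converse describes the codes for which (7) is tight.

**Proposition 6.** Consider a sequence of codes achieving $(R,\Delta,D)$ with $\Delta<1$. The number of senders may vary along the sequence, but is at least two. Suppose that $q_n$ is bounded and that $1+p_n\to\nu:=e^{2R}/\Delta$. Then
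$$\liminf q_n\ge\Gamma(\nu,D).$$

We use three known facts. Throughout, $G$ denotes a fresh standard Gaussian vector.

**(F1)** For square-integrable $\xi$ and $U$, side information $\Theta$, and $\zeta=\sqrt r\,\xi+G$,
$$\frac{d}{dr}I(\xi;\zeta|\Theta)=\frac12\operatorname{mmse}(\xi|\Theta,\zeta),\qquad \frac d{dr}\operatorname{mmse}(U|\Theta,\zeta)=-\mathbb E\|\operatorname{Cov}(U,\xi|\Theta,\zeta)\|^2 .$$
The first identity is from [16]. The second is the Itô isometry for the filtering, or stochastic localization, equation [17], [18]. In particular,
$$\tfrac r2\operatorname{mmse}(\xi|\Theta,\zeta)\le I(\xi;\zeta|\Theta)\le\tfrac r2\operatorname{mmse}(\xi|\Theta).$$

**(F2)** Suppose the conditional law of $U$ given $\Theta$ has average relative entropy $o(n)$ with respect to $\mathcal N(0,\sigma^2I)$. Then, on an extended probability space, $U\simeq U^\circ$ with $U^\circ\sim\mathcal N(0,\sigma^2I)$ independent of $\Theta$. This follows from Talagrand's inequality [19].

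**(F3)** Suppose $U$ and $U'$ have second moments $O(n)$, and each is distributed as a random vector plus independent standard Gaussian noise. If $U\simeq U'$, then $h(U)-h(U')=o(n)$ [20, Props. 1 and 2].

From here on, assume the hypotheses of Proposition 6. We restrict to a subsequence on which $q_n$ tends to its lower limit, and pass to further subsequences freely. All inequalities in (7) are tight up to $o(n)$. Hence
$$I(V;V+Z|T,S,W)=o(n),\tag{9}$$
$$I(T;Y|S,W)\le\tfrac n2\log\tfrac1\Delta+o(n),\tag{10}$$
$$h(V+Z|S)=\tfrac n2\log(2\pi e\nu)+o(n).\tag{11}$$

By (9), the superposition $V$ reveals almost nothing about the readings beyond their sum. The first lemma deduces that $V$ is nearly affine in $T$, once a zero-rate label is given. This is the step that needs two senders.

**Lemma 7.** There is a random element $\Lambda$, generated from $(S,W,T_1,\dots,T_N)$ and fresh randomness, such that
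$$I(T_1,\dots,T_N;\Lambda|S,W)=o(n)$$
and the following holds. For every $\eta>0$ there are a vector $c$ and a matrix $M$, both functions of $(S,W,\Lambda)$, with
$$\limsup\tfrac1n\mathbb E\|V-c-MT\|^2\le\eta .$$
The operator norm of $M$ is bounded uniformly in $n$.

*Proof.* See Appendix A. ∎

The next lemma identifies the receiver's estimate. Put $\gamma=\sqrt{\Delta(1-\Delta)}>0$.

**Lemma 8.** There are random orthogonal matrices $O$, with $(O,S,W,T_1,\dots,T_N)$ independent of $Z$, such that
$$\mathbb E[T|Y]\simeq(1-\Delta)T+\gamma OZ .$$

*Proof.* See Appendix B. ∎

The rotation $O$ may depend on the state. Nevertheless, a slightly better receiver can undo it.

**Lemma 9.** Fix $0<\tau<1$. Write $Z=Z_0+\sqrt\tau\,G$ with $Z_0\sim\mathcal N(0,(1-\tau)I)$, and let $Y_0=A+V+Z_0$. Then
$$\operatorname{mmse}(A+V|Y_0,T)=o(n).$$

*Proof.* See Appendix C. ∎

*Proof of Proposition 6.* We may assume that $y_n\to y$ and $\frac1n\mathbb E\langle A,S\rangle\to\chi$. The idea is that amplifying $A$ by a factor $1+w$ adds only $O(w^2)n$ nats of information about $S$. This is possible only if $A$ is already almost decodable.

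Fix $w>0$ and let $\tilde Y=(1+w)A+V+\tilde Z$, with fresh standard noise $\tilde Z$. Let $\hat X=\mathbb E[A+V|Y_0,T]$. By Lemma 9,
$$\begin{aligned}I(S;\tilde Y|Y_0,T,W)&\le h(\tilde Y-\hat X)-h(\tilde Z)\\&\le\tfrac12\mathbb E\|A+V-\hat X+wA\|^2=\tfrac n2w^2y+o(n).\end{aligned}$$
Since $Y$ is $Y_0$ plus independent noise, (7) gives
$$\begin{aligned}I(S;Y_0,T,W)&=I(S,T,W;Y_0)-I(T,W;Y_0)\\&\le h(Y)-h(Z_0)-I(T,W;Y)\\&\le h(Y)-\tfrac n2\log\big(2\pi e\nu(1-\tau)\big)+o(n).\end{aligned}$$
The sum of these two bounds is at least $I(S;\tilde Y)=h(\tilde Y)-h(V+Z|S)$. Using (11) and letting $\tau\downarrow0$, we obtain
$$h(\tilde Y)-h(Y)\le\tfrac n2w^2y+o(n).\tag{12}$$

By (11), the limit $1+p_n\to\nu$ and (F2), we have $V+Z\simeq\sqrt\nu\,G$ with $G$ independent of $S$. By (F3), we may thus replace $Y$ and $\tilde Y$ in (12) by $A+\sqrt\nu\,G$ and
$$Y_w=(1+w)A+\sqrt\nu\,G .$$
By (F1), the difference of their entropies is at least $\frac{(1+w)^2-1}{2\nu}\operatorname{mmse}(A|Y_w)$. Therefore
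$$\limsup\tfrac1n\operatorname{mmse}(A|Y_w)\le w\nu y/2 .$$

Suppose $y>0$, and estimate $S$ by $(\chi/y)\,\mathbb E[A|Y_w]$. The limiting distortion is at most $Q-\chi^2/y+O(\sqrt w)$. By the rate-distortion bound, it is at least $Q\nu/(\nu+(1+w)^2y)$. Letting $w\downarrow0$ gives
$$\chi^2\le\frac{Qy^2}{y+\nu}.\tag{13}$$
This also holds for $y=0$, since then $\chi=0$.

Finally, (8) and (11) give $y\ge\nu(Q-D)/D$. Since $q_n\to y+\alpha^2Q-2\alpha\chi$, the claim follows from (5) and (13). ∎

## V. When the Inner and Outer Bounds Meet

We begin with a numerical example. Take $\alpha=1$, $P=3$, $Q=100$ and $D=4$. Then $\Gamma_0=0$, so messages reach $C(P)$ with no helper. However, $\Gamma\approx3.85$. To spend any part of that rate on the sum, the helper needs more power than all the senders together.

More generally, for $\alpha=1$ and $D\ge\nu$, we have $\Gamma(\nu,D)\to\nu$ as $Q\to\infty$. Indeed, $d=\nu$ in (1) gives the value $\nu$, while the second term diverges uniformly over $d\le\nu-\epsilon$.

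*Proof of Theorem 2.* Let
$$\varphi(p)=1+p+\big(\alpha\sqrt Q+\sqrt{B(p)}\big)^2 .$$
For $N\ge2$ this function is strictly decreasing. The condition $B(p)\ge\Gamma_0(1+p,D)$ is equivalent to $(1+p)Q/D\le\varphi(p)$.

Take codes achieving $(R,\Delta,D)$, with $p_n\to p$ along a subsequence. Define $\bar p$ by $1+\bar p=e^{2R}/\Delta$. From (6)–(8), we have $\bar p\le p$ and
$$(1+\bar p)\,Q/D\le\varphi(p)\le\varphi(\bar p).\tag{14}$$
Thus $\bar p\le p^*$, which is (2). Now suppose that $\Delta<1$ and that equality holds in (2), so that $p^*>0$.

**Case 1** ($\alpha=0$): Here $\Gamma=\Gamma_0$, and Lemma 5 applies with $p=p^*$.

**Case 2** ($\alpha=1$): We first note that $\Gamma>\Gamma_0$. For feasible $y>0$, the expression in (5) strictly exceeds $(\sqrt y-\sqrt Q)^2\ge\Gamma_0$. The value $y=0$ is feasible only for $D=Q$, where it gives $Q>0=\Gamma_0$.

If (3) holds, then $p^*=P$, and Lemma 5 gives achievability.

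Conversely, suppose the triple is achievable, so that $\bar p=p^*$. Assume first that $p^*<P$. By continuity, $(1+p^*)Q/D=\varphi(p^*)$, and hence $B(p^*)=\Gamma_0(1+p^*,D)$. Inequality (14) then forces $p=p^*$. Proposition 6 and (6) give $B(p^*)\ge\Gamma(1+p^*,D)$, contradicting $\Gamma>\Gamma_0$.

Hence $p^*=p=P$. Proposition 6 and (6) now give $P_0=B(P)\ge\Gamma(1+P,D)$. ∎

## VI. Computation and Estimation with Many Senders

We prove Theorem 4. Put $\nu=1+P$ and $x=(\sqrt{\Gamma(\nu,D)}-\sqrt{P_0})_+^2$, and define $\bar p_N$ by $1+\bar p_N=e^{2R}/\Delta_N$. We must show that $N(P-\bar p_N)\to x$.

### A. Achievable Scheme

For $p=P-x/N$, we have $B(p)\ge\Gamma(\nu,D)\ge\Gamma(1+p,D)$. For large $N$ we also have $R<C(p)$. Lemma 5 therefore gives $N(P-\bar p_N)\le x$. By (7), $\bar p_N\le P$.

### B. Converse Bound

For each large $N$, choose one code far enough along a sequence achieving $(R,\Delta_N,D)$. We require that $n\ge N$, that its error probability and its deviations from the targets be at most $1/N$, and, using (7), that $p_n\ge\bar p_N-N^{-2}$.

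The chosen codes achieve $(R,e^{2R}/\nu,D)$, where $e^{2R}/\nu<1$. They satisfy $p_n\to P$ and, by (6),
$$q_n\le\Big(\sqrt{P_0}+\sqrt{N(P-\bar p_N)+1/N}\Big)^2 .$$
The right side is bounded, so Proposition 6 applies. It gives $\liminf N(P-\bar p_N)\ge x$. ∎

## VII. Conclusion

For equal-power senders, we determined exactly when the optimal sum rate for joint communication and state estimation can be shared with the computation of a Gaussian sum. On the dirty paper MAC, this requires enough helper power to make the modified state decodable. For $\alpha=1$ and a weaker helper, we obtained strict suboptimality at every $N\ge2$ and the first-order loss for large $N$. The exact trade-off at a fixed $N$ below the threshold remains open.

## Appendix A: Proof of Lemma 7

Split the senders into two groups containing fractions $\lambda_1,\lambda_2\in[1/3,2/3]$ of them. Let $V_k$ be the part of $V$ due to group $k$. Let $\xi_k\sim\mathcal N(0,I)$ be the normalized sum of that group's readings, so that
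$$T=\sqrt{\lambda_1}\,\xi_1+\sqrt{\lambda_2}\,\xi_2 .$$
In this appendix, all mutual informations, conditional means, covariances and mmse terms are also conditioned on $(S,W)$. Under this conditioning, the pairs $(\xi_k,V_k)$ are independent and the $\xi_k$ remain standard Gaussian.

Our labels are weak Gaussian observations, as in the decompositions of [17], [18]. Put $\omega_k(s)=\sqrt s\,V_k+G_k$. This observation carries $O(sn)$ nats.

**Step 1: Knowing $T$ reduces the variance of each $V_k$.** By Helly's theorem, we may assume that the bounded monotone functions $\frac1n\operatorname{mmse}(V_k|\omega_k(s))$ converge for every $s>0$. Call the limit $f_k(s)$, and let $v_k=f_k(0+)$.

Choose $s_n\to0$ so slowly that the vectors $\tilde V_k=V_k-\mathbb E[V_k|\omega_k(s_n)]$ have second moments $nv_k+o(n)$. These two vectors are orthogonal. Let
$$\Lambda'=(\omega_1(s_n),\omega_2(s_n),V+Z).$$
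By (9), $I(V_k;\Lambda'|T)=o(n)$. By (9) and (F1),
$$\operatorname{mmse}(V|T,V+Z)=o(n).\tag{15}$$
Thus $(T,\Lambda')$ determines $\tilde V_1+\tilde V_2$ up to squared error $o(n)$. Estimating $\tilde V_k$ by $\lambda_k(\tilde V_1+\tilde V_2)$ gives
$$\operatorname{mmse}(V_k|T,\Lambda')\le nu+o(n),\qquad u=\lambda_2^2v_1+\lambda_1^2v_2 .$$
For an observation $\omega_k(s)$ with fresh noise, (F1) gives
$$\begin{aligned}\tfrac s2\operatorname{mmse}(V_k|T,\omega_k(s))&\le I(V_k;\omega_k(s)|T)\\&\le I(V_k;\Lambda'|T)+\tfrac s2\operatorname{mmse}(V_k|T,\Lambda').\end{aligned}$$
Hence, if $\epsilon_n\to0$ slowly enough, then uniformly over $s\in[\epsilon_n,\sqrt{\epsilon_n}]$,
$$\operatorname{mmse}(V_k|\omega_k(s))=nv_k+o(n),\qquad \operatorname{mmse}(V_k|T,\omega_k(s))\le nu+o(n).\tag{16}$$

**Step 2: Conditional covariances.** Fix $k$. Let $\zeta(r)=\sqrt r\,\xi_k+G$, and put $\kappa=1/(1+r)$ and $r_k=\lambda_k/(1-\lambda_k)$. As an observation of $(\xi_k,V_k)$, the vector $\zeta(r_k)$ is equivalent to $T$. Given $(\omega_k(s),\zeta(r))$, write
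$$K=\operatorname{Cov}(V_k),\qquad \Sigma=\operatorname{Cov}(\xi_k),\qquad F=\operatorname{Cov}(V_k,\xi_k).$$

By (F1), $\int_0^\infty\mathbb E\|K\|^2ds=O(n)$ for every $r$. Averaging with respect to $ds/s$, we can choose $s\in[\epsilon_n,\sqrt{\epsilon_n}]$ such that
$$\int_0^{r_k}\mathbb E\|K\|^2dr\le\frac{O(n)}{s\log(1/\epsilon_n)}.\tag{17}$$

Fix this $s$, and put $b(r)=n\kappa-\mathbb E\operatorname{tr}\Sigma\ge0$. By (F1), for every $r'$,
$$\int_0^{r'}b(r)\,dr=2I(\omega_k(s);\zeta(r'))=O(sn),\qquad b'(r)=\mathbb E\|\Sigma-\kappa I\|^2-2\kappa b(r).$$
Choose $r'\in[r_k,r_k+1]$ with $b(r')=O(sn)$, and integrate the second identity up to $r'$. This gives
$$\int_0^{r_k}\mathbb E\|\Sigma-\kappa I\|^2dr=O(sn).\tag{18}$$
By (17), (18) and Cauchy–Schwarz,
$$\int_0^{r_k}\mathbb E\big[\|K\|\,\|\Sigma-\kappa I\|\big]dr=o(n).\tag{19}$$

**Step 3: Linear regression is almost exact.** The conditional law of $\xi_k$ has a density, so $\Sigma$ is invertible. Put $H=F\Sigma^{-1/2}$. Then $HH^{\mathsf T}\preceq K$. The conditional affine regression of $V_k$ on $\xi_k$ has matrix $H\Sigma^{-1/2}$ and mean squared residual
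$$\ell_k=\operatorname{tr}K-\|H\|^2\ge0 .$$
Since $(\sqrt x-\sqrt\kappa)^2\le|x-\kappa|$,
$$\|F-\sqrt\kappa H\|^2=\operatorname{tr}\big[H^{\mathsf T}H(\Sigma^{1/2}-\sqrt\kappa I)^2\big]\le\|K\|\,\|\Sigma-\kappa I\| .$$
By (F1),
$$\frac d{dr}\big[(1+r)\,\mathbb E\operatorname{tr}K\big]=\mathbb E\operatorname{tr}K-(1+r)\,\mathbb E\|F\|^2 .$$
Integrate over $[0,r_k]$. By (19) and $\mathbb E\|H\|^2=O(n)$, replacing $F$ by $\sqrt\kappa H$ changes the integral by $o(n)$. Using (16) at the endpoints, we get
$$\int_0^{r_k}\mathbb E\,\ell_k\,dr\le n\Big(\frac u{1-\lambda_k}-v_k\Big)+o(n).$$
Multiply by $(1-\lambda_k)^2$ and add over $k=1,2$. The main terms on the right cancel, by the definition of $u$. Both integrals are therefore $o(n)$.

Together with (18), this lets us choose $r=r_{k,n}\to0$ at which
$$\mathbb E\,\ell_k=o(n),\qquad \mathbb E\|\Sigma-I\|^2=o(n).\tag{20}$$
Set $\Lambda_k=(\omega_k(s),\zeta(r_{k,n}))$ and $\Lambda=(\Lambda_1,\Lambda_2)$. This label carries $o(n)$ nats.

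**Step 4: Bounding the matrices.** Fix $s_0>0$. With fresh noise in $\omega_k(s_0)$, (F1) and the Gaussian entropy bound give
$$ns_0f_k(s_0)-o(n)\le2I(V_k;\omega_k(s_0))\le o(n)+\mathbb E\log\det(I+s_0K).$$
We have $\mathbb E\operatorname{tr}K\le nv_k+o(n)$, and $\log(1+x)\le x/2$ for $x\ge3$. The eigenvalues of $K$ above $3/s_0$ thus have expected sum at most $2n(v_k-f_k(s_0))+o(n)$.

Let $\Pi$ project onto the remaining eigenvectors, and put $M_k=\Pi H$. Its operator norm is at most $\sqrt{3/s_0}$. With bars denoting centering given $\Lambda_k$,
$$\bar V_k-M_k\bar\xi_k=(I-\Pi)\bar V_k+\Pi\big(\bar V_k-H\Sigma^{-1/2}\bar\xi_k\big)+M_k(\Sigma^{-1/2}-I)\bar\xi_k .$$
By (20), the last two terms have second moments $o(n)$. The first has arbitrarily small normalized second moment when $s_0$ is small.

Put $T^\perp=\sqrt{\lambda_2}\,\xi_1-\sqrt{\lambda_1}\,\xi_2$. Adding the two groups, we obtain
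$$V=c+MT+M'T^\perp+\rho,\qquad \limsup\tfrac1n\mathbb E\|\rho\|^2\le\eta/4 .$$
Here $c$, $M$ and $M'$ are functions of $(S,W,\Lambda)$, and the matrices have bounded operator norms.

**Step 5: Removing $T^\perp$.** Let $\mathcal G=(S,W,\Lambda,T,V+Z)$. By (9), $T^\perp$ has information $o(n)$ with $\mathcal G$. By (F2), $T^\perp\simeq G$ with $G$ independent of $\mathcal G$. By (15), $V-c-MT\simeq m$ for some function $m$ of $\mathcal G$. Hence
$$\mathbb E\|M'G\|^2\le\mathbb E\|M'G-m\|^2\le n\eta/4+o(n).$$
The same bound holds for $\mathbb E\|M'T^\perp\|^2$. The triangle inequality completes the proof. ∎

## Appendix B: Proof of Lemma 8

Put $\Theta=(S,W,\Lambda)$ and $\bar T=\mathbb E[T|Y,\Theta]$. By Lemma 7 and (10),
$$I(T;\Theta)=o(n),\qquad I(T;Y,\Theta)\le\tfrac n2\log\tfrac1\Delta+o(n).\tag{21}$$
The rate-distortion bound gives $\operatorname{mmse}(T|Y,\Theta)\ge n\Delta-o(n)$. Since $\operatorname{mmse}(T|Y)\le n\Delta+o(n)$, it follows that
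$$\mathbb E[T|Y]\simeq\bar T.\tag{22}$$
By (F2), $T\simeq T^\circ$ with $T^\circ$ standard Gaussian and independent of $(\Theta,Z)$. We use this whenever we compute a second moment below.

Write $V=c+MT+\rho$ as in Lemma 7. Let $\varepsilon$ denote any quantity with $\lim_{\eta\to0}\limsup_n|\varepsilon|=0$. Put $J=I+M^{\mathsf T}M$ and $L=\frac12\mathbb E\log\det J$.

The linear estimate $T^{\rm lin}=J^{-1}M^{\mathsf T}(Y-A-c)$ satisfies
$$T-T^{\rm lin}=J^{-1}T-J^{-1}M^{\mathsf T}(Z+\rho).\tag{23}$$
The matrices $J^{-1/2}$ and $J^{-1/2}M^{\mathsf T}$ are contractions. Therefore
$$\mathbb E\|J^{1/2}(T-T^{\rm lin})\|^2=n+\varepsilon n,\qquad \mathbb E\|T-T^{\rm lin}\|^2=\mathbb E\operatorname{tr}J^{-1}+\varepsilon n.\tag{24}$$

Bound $h(Y|\Theta)$ by the cross-entropy with $\mathcal N(A+c,I+MM^{\mathsf T})$. This gives
$$I(T;Y|\Theta)\le h(Y|\Theta)-h(Z)\le L+\varepsilon n.\tag{25}$$
For any estimate $T'$ based on $(Y,\Theta)$, bound $h(T|Y,\Theta)$ by the cross-entropy with $\mathcal N(T',J^{-1})$. This gives
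$$I(T;Y|\Theta)\ge L+\tfrac12\big(n-\mathbb E\|J^{1/2}(T-T')\|^2\big)-o(n).\tag{26}$$

First take $T'=\bar T$. By (25) and (26), its weighted error is at least $n-\varepsilon n$. Then (24), the orthogonality principle and $J\succeq I$ imply
$$\mathbb E\|\bar T-T^{\rm lin}\|^2\le\varepsilon n.\tag{27}$$
In particular, $\mathbb E\operatorname{tr}J^{-1}\le n\Delta+\varepsilon n$. Next take $T'=T^{\rm lin}$. By (21), (24) and (26), $L\le\frac n2\log\frac1\Delta+\varepsilon n$.

The eigenvalues $\sigma_i\in(0,1]$ of $J^{-1}$ therefore satisfy
$$\mathbb E\sum_{i=1}^n\Big(\frac{\sigma_i}\Delta-1-\log\frac{\sigma_i}\Delta\Big)\le\varepsilon n .$$
Each summand is non-negative, and is bounded away from zero outside any neighbourhood of $\Delta$. So the eigenvalues concentrate at $\Delta$.

The singular values of $J^{-1}M^{\mathsf T}$ are $\sqrt{\sigma_i(1-\sigma_i)}$. If $O$ is an orthogonal polar factor of this matrix, then
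$$\mathbb E\|J^{-1}-\Delta I\|^2+\mathbb E\|J^{-1}M^{\mathsf T}-\gamma O\|^2\le\varepsilon n .$$
Substituting in (23), and using (22) and (27), gives
$$\mathbb E\big\|\mathbb E[T|Y]-(1-\Delta)T-\gamma OZ\big\|^2\le\varepsilon n .$$
Letting $\eta\to0$ slowly with $n$ proves the lemma. ∎

## Appendix C: Proof of Lemma 9

Let $g(y)=\mathbb E[T|Y=y]$, and define
$$\bar g(y)=\mathbb E\,g(y+\sqrt\tau G),\qquad \hat O(y)=\frac{\mathbb E[g(y+\sqrt\tau G)\,G^{\mathsf T}]}{\gamma\sqrt\tau}.$$
Regard the error in Lemma 8 as a function of $G$, with all other variables fixed. Bessel's inequality for its constant and linear parts gives
$$\bar g(Y_0)-(1-\Delta)T\simeq\gamma OZ_0,\qquad \mathbb E\|\hat O(Y_0)-O\|^2=o(n).\tag{28}$$

We cannot yet replace $O$ by $\hat O(Y_0)$. Their difference depends on $Z_0$ and could be large in exactly that direction. We construct another estimate that is almost independent of $Z_0$, using a telescoping argument of the kind familiar from the entropy theory of random walks [21].

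Let $\Xi=(O,A+V)$, which is independent of $Z_0$. Form the Markov chain
$$\Xi_0=\Xi\ \to\ Y^{(0)}=Y_0\ \to\ \Xi_1\ \to\ Y^{(1)}\ \to\ \Xi_2\ \to\cdots$$
by sampling alternately from the conditional law of $\Xi$ given $Y_0$ and that of $Y_0$ given $\Xi$. Every adjacent pair has the joint law of $\Xi$ and $Y_0$. If $O_m$ is the matrix in $\Xi_m$, the triangle inequality gives
$$\mathbb E\|O_m-O\|^2\le4m^2\,\mathbb E\|\hat O(Y_0)-O\|^2.\tag{29}$$

Put $a_m=I(\Xi_0;\Xi_m)$ and $b_m=I(Y_0;\Xi_m)$. Data processing and stationarity give $b_m\ge a_m\ge b_{m+1}$. Also $b_1=I(\Xi;Y_0)=O(n)$, because $A+V$ has bounded power. Hence, for every $m_0$, some $m\le m_0$ satisfies
$$I(Z_0;\Xi,\Xi_m)=I(Y_0;\Xi_m|\Xi)=b_m-a_m\le O(n)/m_0 .$$

Let $m_0\to\infty$ so slowly that the right side of (29) remains $o(n)$, and put $O^*=O_m$. By (F2), $Z_0\simeq Z^\circ$ for a Gaussian vector $Z^\circ$ independent of $(O,O^*)$. Since $O-O^*$ has operator norm at most two, (29) gives $(O-O^*)Z_0\simeq0$. Thus, by (28),
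$$Z_0\simeq\gamma^{-1}(O^*)^{\mathsf T}\big(\bar g(Y_0)-(1-\Delta)T\big).$$
The right side is generated from $(Y_0,T)$ and independent randomness. Hence $\operatorname{mmse}(Z_0|Y_0,T)=o(n)$, and the lemma follows from $A+V=Y_0-Z_0$. ∎
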